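\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\SC}{\mathcal{SC}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\T}{\mathsf T}
\newcommand{\spn}{\operatorname{span}}

\title{Typical Separation Capacity of\\ Piecewise Linear Scattering Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scattering networks with real filters and the modulus or ReLU nonlinearity are piecewise linear. Their separation capacity, in the almost-everywhere sense of H\"aberle and B\"olcskei, is therefore at most twice the input dimension $M$, whatever the depth. We determine the capacity that results when a small set of datasets may be disregarded. In two regimes it is twice the full feature dimension $D$, up to an additive constant, and Cover's function-counting formula holds asymptotically although general position fails. The first regime comprises every fixed convolutional network with finitely supported filters, on every bounded data distribution perturbed by Gaussian noise. It includes Daubechies wavelet scattering at any depth, for which we obtain a closed formula. In the second, the filters and data are Gaussian and the network grows with $M$. Here the capacity is $2D-1$ or $2D$. For the modulus this holds up to depth $M^c$, so two filters per layer separate $\exp(M^c)$ randomly labeled signals. The main step is an inequality of Littlewood--Offord type that holds simultaneously for all linear readouts of a deep network.
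\end{abstract}

\section{Introduction}
A linear classifier on $D$ features can realize half of the dichotomies of $2D$ points, provided that the feature vectors are in general position. This is Cover's theorem \cite{cover}. H\"aberle and B\"olcskei \cite{hb} used it to study the scattering networks of Mallat \cite{mallat} and of Wiatowski and B\"olcskei \cite{wb}, and asked how depth, width, nonlinearity, and pooling determine classification performance. They define the separation capacity $\SC(\Phi)$ of a feature map $\Phi$ on $\R^M$ as the largest $N$ such that, for almost every $N$-tuple of inputs, at least half of the dichotomies are separable. They prove that
\begin{equation}\label{eq:hb}
\SC(\Phi)=2\min_{A}\,\dim\spn\Phi(A),
\end{equation}
where $A$ ranges over the sets of positive Lebesgue measure. They evaluate \eqref{eq:hb} for a Weyl--Heisenberg frame with the squared modulus and give an upper bound for general multi-layer networks. The papers \cite{hb2,hb3} carry this notion over to low-dimensional datasets.

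For real-analytic $\Phi$, the minimum in \eqref{eq:hb} is the dimension $D$ spanned by all feature vectors. The most widely used networks, however, are piecewise linear. Taking for $A$ a single linear region gives $\SC(\Phi)\le 2M$, even when $D$ is exponentially larger than $M$. Since a random dataset rarely lies in one region, it is unclear which of the two numbers describes what such a network can separate. The question is not settled by showing that the regions are small. A linear combination of features can vanish on many regions at once, and there are $D$ coefficients with which to arrange this. In fact, the answer is not always $2D$ (Remark~\ref{rem:counter}).

\paragraph{Contributions.} We replace ``almost every tuple'' by ``all tuples outside a set of probability $\varepsilon$'' and prove the following.
\begin{enumerate}[label=(\roman*)]
\item Cover's formula holds up to an explicit error term given by the measures of the zero sets of the readouts (Theorem~\ref{thm:count}).
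\item Every fixed convolutional network with finitely supported filters has capacity $2D-O(1)$ as $M\to\infty$, on every bounded data distribution perturbed by Gaussian noise (Theorem~\ref{thm:local}). Weights, biases, nonlinearities, and local pooling are arbitrary. We compute $D$ for Daubechies wavelet scattering at every depth.
\item For Gaussian filters and data, the capacity is $2D-1$ or $2D$, where $D$ is the number of paths times the bandwidth of the output filter (Theorem~\ref{thm:deep}). For the modulus, the depth may be a power of $M$ and $D$ may be exponential in a power of $M$. For the ReLU, the depth may be of order $\log M/\log\log M$. This is our main result.
\end{enumerate}

The closest results outside \cite{hb,hb2,hb3} are the following. Farrell et al.\ \cite{farrell} derive Cover's formula for group-invariant readouts, with general position as an assumption. Nguyen and Hein \cite{nh} obtain linearly independent convolutional features for almost all weights when the activation is analytic. Universality results for random features \cite{mrss} locate the separability threshold to leading order, for one layer of independent weights whose width is proportional to the input dimension. Interpolation results for two-layer tangent features \cite{mz} allow more features but lose logarithmic factors. Dirksen et al.\ \cite{dirksen} give widths sufficient for a random ReLU network to separate two prescribed sets. We know of no earlier determination of this threshold for deep piecewise linear convolutional features. Note also that in (iii) the features may vastly outnumber the random filter coefficients, so they cannot be treated as independent.

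Section~\ref{sec:cap} treats the counting problem, and Section~\ref{sec:net} introduces the networks. Their capacity is determined in Section~\ref{sec:main}, and Section~\ref{sec:design} draws conclusions for network design. The appendices contain the notation and the probabilistic estimates.

\section{Typical Separation Capacity}\label{sec:cap}
\subsection{Basic definitions}
Let $\Phi\colon\R^M\to\R^{M'}$ be Borel measurable, and let $\mu$ be a probability measure on $\R^M$. A \emph{readout} is a function $G(f)=\langle w,\Phi(f)\rangle$ with $w\in\R^{M'}$. Let $\mathcal V$ be the space of readouts modulo equality $\mu$-a.e., and set $D=\dim\mathcal V$. We assume $D\ge1$. After discarding a null set and changing coordinates, we may regard $\Phi$ as a map into $\R^D$ whose components form a basis of $\mathcal V$.

A dichotomy $(\sigma_i)\in\{\pm1\}^N$ of $F=(f_1,\dots,f_N)$ is \emph{separable} if some readout satisfies $\sigma_iG(f_i)>0$ for all $i$. Let $\pi(F)$ be the fraction of separable dichotomies. In general position, Cover's theorem gives $\pi(F)=P(N,D)$, where
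\[
P(N,D)=2^{-N+1}\sum_{k=0}^{D-1}\binom{N-1}{k}.
\]
Recall that $P(2D,D)=1/2$ and that $P(N,D)<1/2$ for $N>2D$.

\begin{definition}
For $0\le\varepsilon<1$, the \emph{typical separation capacity} $\SC_{\mu,\varepsilon}(\Phi)$ is the largest $N$ such that
\[
\mu^N\{F:\pi(F)\ge1/2\}\ge1-\varepsilon .
\]
It is zero if no such $N$ exists.
\end{definition}

If $\mu$ is equivalent to Lebesgue measure, then $\SC_{\mu,0}=\SC$.

\subsection{Function counting without general position}
For $1\le r\le D$, define
\[
\delta_r=\sup\mu\{G_1=\dots=G_r=0\},\qquad \Delta=\sum_{r=1}^Dr\delta_r,
\]
where the supremum runs over linearly independent $G_1,\dots,G_r\in\mathcal V$. Thus a subspace of $\R^D$ of dimension at most $D-r$ contains $\Phi(f)$ with probability at most $\delta_r$. Formula \eqref{eq:hb} depends only on which $\delta_r$ are nonzero. We shall use their size.

The next lemma is the broken-circuit form of Zaslavsky's theorem \cite{whitney,zaslavsky}. We include its derivation from Cover's recursion.

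\begin{lemma}\label{L:nbc}
Let $\varphi_i=\Phi(f_i)$. The number of separable dichotomies of $F$ equals the number of sets $S\subseteq\{1,\dots,N\}$ such that
\begin{equation}\label{eq:nbc}
\varphi_i\notin\spn\{\varphi_j:j\in S,\ j<i\}\qquad\text{for all }1\le i\le N.
\end{equation}
\end{lemma}
\begin{proof}
Both numbers are $1$ for $N=0$, and both vanish if $\varphi_1=0$. Let $\varphi_1\ne0$. Every separable dichotomy of $\varphi_2,\dots,\varphi_N$ extends to $\varphi_1$. It extends in two ways exactly when it is realized by some $w\perp\varphi_1$. The number of dichotomies is thus the number for $\varphi_2,\dots,\varphi_N$ plus the number for their projections onto $\varphi_1^\perp$. The number of sets obeys the same recursion, according to whether $1\notin S$ or $1\in S$.
\end{proof}

The idea of counting dichotomies by showing that random vectors avoid one another's spans goes back to Zuev \cite{zuev}, who used a theorem of Odlyzko \cite{odlyzko}. See \cite{bv,anthony} for related arguments on polynomial threshold functions. We need the following version.

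\begin{theorem}\label{thm:count}
For every $N$ and $F\sim\mu^N$, we have $\pi(F)\le P(N,D)$ almost surely, and
\begin{equation}\label{eq:count}
P(N,D)-\E\,\pi(F)\le\frac{4\Delta}{\sqrt D}.
\end{equation}
There is an absolute constant $C_0$ such that, if $0<\varepsilon<1$ and $t=\lceil C_0\Delta/\varepsilon\rceil\le\sqrt D$, then
\[
2D-t\le\SC_{\mu,\varepsilon}(\Phi)\le2D .
\]
The upper bound holds without the condition on $t$.
\end{theorem}
\begin{proof}
Choose $S$ uniformly at random, independently of $F$, and let $B_i=|S\cap\{1,\dots,i\}|$. By Lemma~\ref{L:nbc}, $\pi(F)$ is the conditional probability of \eqref{eq:nbc}. This event implies $B_{N-1}\le D-1$, which has probability $P(N,D)$. The first claim and the upper bound on the capacity follow.

Given $S$ with $B_{N-1}\le D-1$, condition \eqref{eq:nbc} fails at the index $i+1$ with probability at most $\delta_{D-B_i}$. Hence
\[
P(N,D)-\E\,\pi(F)\le\sum_{r=1}^D\delta_r\sum_{i=0}^{N-1}\PP(B_i=D-r)\,\PP(B_{N-1-i}\le r-1).
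\]
We use $\sum_{i\ge0}2^{-i}\binom ik=2$ for all $k\ge0$. If $r>D/2$, the inner sum is at most $2\le4r/\sqrt D$. If $r\le D/2$, then $\PP(B_i=D-r)\le\sqrt{2/D}$ for all $i$, and the inner sum is at most $2r\sqrt{2/D}$. This proves \eqref{eq:count}.

If $t=0$, then $\Delta=0$ and $\pi(F)=P(N,D)$ almost surely, as required. Let $1\le t\le\sqrt D$. For $2D-t\le N<2D$, Stirling's formula gives
\[
P(N,D)-P(N+1,D)=2^{-N}\binom{N-1}{D-1}\ge\frac{c}{\sqrt D}.
\]
Thus $P(2D-t,D)\ge1/2+ct/\sqrt D$. Apply Markov's inequality to the nonnegative variable $P(N,D)-\pi(F)$ with $N=2D-t$. It gives $\PP(\pi(F)<1/2)\le4\Delta/(ct)$, which is at most $\varepsilon$ for $C_0=4/c$.
\end{proof}

\section{Piecewise Linear Scattering Networks}\label{sec:net}
We consider real signals on $\Z/M\Z$. Layer $k\in\{1,\dots,n\}$ has real filters $g_\lambda$, $\lambda\in\Lambda_k$, where the index sets are finite and disjoint. The nonlinearity is
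\[
\rho(x)=|x|+\kappa x,\qquad 0\le\kappa\le1 .
\]
This is the modulus for $\kappa=0$. Up to scale, it is the ReLU for $\kappa=1$ and a leaky ReLU in between. For paths $q\in\Lambda_1\times\dots\times\Lambda_k$, the feature maps are defined by
\[
U[\emptyset]f=f,\qquad U[q\lambda]f=\rho\big((U[q]f)*g_\lambda\big).
\]
Let $\cP$ be a nonempty set of paths of length at most $n$ that is closed under taking prefixes, for instance the full tree. The network is
\[
\Phi(f)=\big(O\,U[q]f\big)_{q\in\cP},
\]
where $O$ is convolution with a real filter $\chi$, possibly followed by subsampling. Write $R$ for the rank of $O$. The readouts are the functions
\begin{equation}\label{eq:readout}
G(f)=\sum_{q\in\cP}\langle a_q,U[q]f\rangle,\qquad a_q\in\operatorname{range}(O^\T),
\end{equation}
so $D\le R|\cP|$. A \emph{neuron} is a pair $j=(q\lambda,t)$ with $q\lambda\in\cP$ and $t\in\Z/M\Z$. Its pre-activation is $z_j(f)=((U[q]f)*g_\lambda)_t$.

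The map $\Phi$ is linear on each set on which the signs of all $z_j$ are fixed. One of these finitely many sets has positive measure, so \eqref{eq:hb} yields
\begin{equation}\label{eq:collapse}
\SC(\Phi)\le2M .
\end{equation}

\begin{remark}
The gap between $\SC$ and $2D$ already occurs in the experiment of \cite[Section 5]{hb} with the modulus and four wavelet filters, where $M=25$, $R=5$, and $n=3$. The inputs are complex but the filters are real. All outputs of positive depth are therefore piecewise linear in the $100$ first-layer neurons. The zeroth layer adds $10$ real coordinates, so \eqref{eq:hb} gives $\SC\le220$. The reported value, $860=2(10+5\cdot84)$, counts all output degrees of freedom instead.
\end{remark}

\begin{remark}\label{rem:counter}
Some hypothesis is needed for the typical capacity to be close to $2D$. Fix $M\ge2$, and let $n=1$, $\kappa=0$, and $\chi$ be constant and nonzero. Take $L$ filters whose translates are pairwise nonproportional. The functions $\|f*g_\lambda\|_1$ are singular along different hyperplanes, so $D=L+1$ for Gaussian data. Now let all filters approach the unit impulse. With probability tending to one,
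\[
\|f*g_\lambda\|_1=\sum_s(g_\lambda)_s\sum_t\operatorname{sign}(f_t)f_{t-s}\qquad\text{for all }\lambda .
\]
On this event the feature vectors span at most $M+1$ dimensions. The typical capacity is thus eventually at most $2(M+1)$, however large $L$ is.
\end{remark}

\section{Typical Separation Capacity of Scattering Networks}\label{sec:main}
\subsection{Finitely supported filters}
We first keep the network fixed and let the signal length grow. Only locality matters here.

\begin{definition}
Let $\mathcal F$ be a finite family of Borel functions on $\R^w$, and let $b\ge1$. The map $\Phi$ is \emph{$(\mathcal F,b)$-local} if each component has the form $\varphi(f_{t_1},\dots,f_{t_w})$, with $\varphi\in\mathcal F$ and distinct indices, and each index occurs in at most $b$ components.
\end{definition}

A fixed convolutional network with finitely supported filters and local pooling is $(\mathcal F,b)$-local with $\mathcal F$ and $b$ independent of $M$. This includes images, multiple channels, complex filters, biases, strides, and max pooling.

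\begin{theorem}\label{thm:local}
Let $\Phi$ be $(\mathcal F,b)$-local. Let $\mu$ be the law of $f^0+\sigma v$, where $f^0$ has an arbitrary distribution on $[-B,B]^M$, $\sigma>0$, and $v$ is an independent standard Gaussian vector. Then, for all $N$ and $0<\varepsilon<1$,
\[
0\le P(N,D)-\E\,\pi(F)\le\frac{C_1}{\sqrt D},\qquad 2D-C_2\le\SC_{\mu,\varepsilon}(\Phi)\le2D .
\]
Here $C_1$ depends only on $\mathcal F,b,B,\sigma$, and $C_2$ depends in addition on $\varepsilon$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:count}, it suffices to show that $\delta_r$ decays exponentially in $r$, at a rate depending only on $\mathcal F,b,B,\sigma$. Indeed, $\Delta$ is then bounded, and bounded values of $D$ can be absorbed into $C_2$.

Let $\mathcal W\subseteq\mathcal V$ have dimension $r$. Number the coordinates $1,\dots,M$, and let $\mathcal W_t$ consist of the elements of $\mathcal W$ that depend a.e.\ only on $f_1,\dots,f_t$. We may assume $\mathcal W_0=\{0\}$, since a nonzero constant has no zeros. Let $\partial_tG$ be $G(f)$ minus its value when $f_t$ is replaced by a new variable $f_t'$. On $\mathcal W_t$, the map $\partial_t$ has kernel $\mathcal W_{t-1}$ and rank at most $b$. Hence $\mathcal W_t\ne\mathcal W_{t-1}$ for at least $r/b$ indices $t$.

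For such $t$, let $I(t)$ be the set of indices that share a component with $t$, so that $|I(t)|\le bw$. Each $I(t)$ meets at most $(bw)^2$ sets of this form. We can therefore select $t_1<\dots<t_k$, with $k\ge r/(b^3w^2)$ and the $I(t_i)$ disjoint, together with $G_i\in\mathcal W_{t_i}\setminus\mathcal W_{t_i-1}$.

Condition on $f^0$, and let $f'_t$ be an independent copy of $f_t$. We claim that
\[
\PP(\partial_{t_i}G_i\ne0)\ge\eta>0,
\]
with $\eta$ depending only on $\mathcal F,b,B,\sigma$. Up to renaming variables, $\partial_{t_i}G_i$ is a nonzero element of one of finitely many finite-dimensional spaces of functions of at most $bw+1$ variables. For $f^0=0$, the map $\psi\mapsto\PP(\psi\ne0)$ is positive on the unit sphere of each space, and lower semicontinuous by Fatou's lemma. It is hence bounded below. Moreover, the Cauchy--Schwarz inequality gives $\PP_0(A)^2\le e^{(bw+1)B^2/\sigma^2}\PP_{f^0}(A)$ for every event $A$ in these variables. The claim follows.

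Let $\beta_i^2$, with $\beta_i\ge0$, be the probability of $\partial_{t_i}G_i=0$ given all coordinates other than $f_{t_i}$ and $f'_{t_i}$. The corresponding conditional probability of $G_i=0$ is at most $\beta_i$. The variable $\beta_i$ depends only on the coordinates in $I(t_i)\setminus\{t_i\}$, and $G_i$ does not depend on $f_{t_{i'}}$ for $i'>i$. Integrating over $f_{t_k},\dots,f_{t_1}$ in this order, we find
\[
\PP(G_1=\dots=G_k=0)\le\E\prod_i\beta_i=\prod_i\E\beta_i\le(1-\eta)^{k/2}.
\]
Averaging over $f^0$ completes the proof.
\end{proof}

It remains to compute $D$. If the first and last nonzero taps of a filter $g$ on $\Z$ are $g_a$ and $g_{a'}$, we call $a'-a$ its \emph{width} and $|g_a/g_{a'}|$ its \emph{end ratio}. The width of a path is the sum of the widths of its filters, and its end ratio is the product of their end ratios.

\begin{proposition}\label{prop:dim}
Let the $g_\lambda$ be nonzero, finitely supported, and of sum zero. Let $M$ exceed twice the width of every path in $\cP$. Suppose that
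\begin{enumerate}[label=(\roman*)]
\item $\kappa<1$ and distinct paths have distinct widths, or
\item $\kappa=0$ and distinct paths differ in width or in end ratio.
\end{enumerate}
If $\mu$ is equivalent to Lebesgue measure, then $D=R|\cP|$.
\end{proposition}
\begin{proof}
We identify neurons by their singularities, as in \cite{rk}. At every input, $z_j$ agrees with one of finitely many linear forms, obtained by choosing a slope $\kappa\pm1$ at each earlier neuron. For $j=(q,t)$, all these forms are supported in one cyclic interval, whose length is the width of $q$ and whose position moves with $t$. The two end coefficients are products of end taps and slopes, and hence nonzero. For $\kappa=0$, the ratio of their moduli is the end ratio of $q$. By the condition on $M$, each form determines its interval. Forms of distinct neurons are therefore never proportional.

We have $\sum_tz_{(q,t)}=0$, and the network commutes with translations. Thus each $z_j$ takes both signs. Join a point with $z_j>0$ to a point with $z_j<0$ by a segment that avoids all intersections of two distinct kernels of the above forms. This segment contains a point $x$ at which $z_j$ is the only vanishing pre-activation.

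Suppose that \eqref{eq:readout} vanishes a.e., and so everywhere. If some neuron has a nonzero coefficient, let $j$ be a deepest one. Near the corresponding point $x$, all other terms are linear, whereas $\rho(z_j)$ is not differentiable at $x$. This is impossible. Hence $a_q=0$ for $q\ne\emptyset$, and then also $a_\emptyset=0$.
\end{proof}

For the modulus, condition (ii) holds on the full tree for almost every choice of zero-sum filters with at least three taps. The proposition also covers the standard wavelets.

\paragraph{Wavelet scattering.} Take the Daubechies filter bank with $2p$ taps \cite{daubechies}, which is the Haar filter bank for $p=1$. The wavelet at scale $i$ has width $(2p-1)(2^i-1)$. This exceeds the sum of the widths at all finer scales. Retain, as in \cite{bm}, the paths $1\le i_1<\dots<i_k\le J$ with $k\le n$. Their widths are distinct. For the modulus and every $\mu$ as in Theorem~\ref{thm:local}, we conclude that
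\[
\SC_{\mu,\varepsilon}(\Phi)=2R\sum_{k=0}^{n}\binom Jk-O(1)\qquad(M\to\infty).
\]
Here $\chi$ is any fixed nonzero finitely supported filter, and $R=M-O(1)$ if there is no subsampling.

\subsection{Networks that grow with the signal length}\label{subsec:deep}
In Theorem~\ref{thm:local}, $D$ is at most proportional to $M$. We now let every neuron depend on the entire input, and allow $D$ to exceed every power of $M$. Let $\gamma$ be the standard Gaussian measure on $\R^M$.

The filters $g_\lambda$ are independent. Each is obtained from a $\mathcal N(0,I/M)$ vector by subtracting the average of its entries. The operator $O$ is convolution with a real filter $\chi$ whose spectral support is $\{-m_0,\dots,m_0\}$, where $R=2m_0+1\le M/2$, as in the example of \cite{hb}. Together with $\chi$, the filters of each layer generate a frame almost surely.

\begin{theorem}\label{thm:deep}
Let $M$ exceed a suitable absolute constant. Let $\ell$ be an even integer with $n\le\ell$, $M|\cP|\le e^\ell$, and
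\begin{equation}\label{eq:range}
\ell^{600}\le M\quad\text{if }\kappa=0,\qquad\qquad \ell^{600n}\le M\quad\text{if }0<\kappa\le1 .
\end{equation}
With probability at least $1-e^{-\ell}$ over the filters, the following hold for $\mu=\gamma$.
\begin{enumerate}[label=(\roman*)]
\item Every readout \eqref{eq:readout} with $(a_q)\ne0$ satisfies $\gamma\{G=0\}\le e^{-8\ell}$. In particular, $D=R|\cP|$.
\item For every $N$, we have $0\le P(N,D)-\E\,\pi(F)\le e^{-5\ell}$.
\item For every $\varepsilon\in[e^{-\ell},1)$,
\[
2R|\cP|-1\le\SC_{\gamma,\varepsilon}(\Phi)\le2R|\cP| .
\]
\end{enumerate}
\end{theorem}

For example, take the modulus, two filters per layer, and the full tree of depth $n=\lfloor M^{1/700}\rfloor$. The typical capacity is then within $1$ of $2R(2^{n+1}-1)$, whereas \eqref{eq:collapse} gives $\SC(\Phi)\le2M$. We have not optimized the exponents.

The proof of (i) compares the gradient of a readout at two nearby random inputs. If only a few neurons change sign between them, the gradient changes by a short linear combination of the gradients of these neurons. Such a combination cannot cancel, so the readout cannot vanish near both inputs. On the other hand, a set of large measure is likely to contain both. This resembles Erd\H{o}s's proof of the Littlewood--Offord lemma \cite{erdos}, in which solutions are few because they cannot be comparable. The difficulty is to find, for every readout, a distance at which some but not too many neurons change sign.

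We need two lemmata, both under the hypotheses of Theorem~\ref{thm:deep}. Put $s=2\ell^5$. Call $x$ \emph{regular} if no $z_j$ vanishes at $x$ and the gradients $\nabla z_j(x)$ of any $s$ or fewer neurons are linearly independent.

\begin{lemma}\label{L:regular}
With probability at least $1-e^{-2\ell}$ over the filters, the set of nonregular points has $\gamma$-measure at most $e^{-9\ell}$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:regular}.\end{proof}

For $h>0$, let $x,v\sim\gamma$ be independent and set $y=(x+hv)/\sqrt{1+h^2}$. Neuron $j$ \emph{flips} if $z_j(x)z_j(y)<0$. Write $X_Q$ for the number of flips in a set $Q$ of neurons. Each layer turns out to multiply small angles by approximately
\[
\Gamma=\Big(\frac{1+\kappa^2}{1+\kappa^2-2/\pi}\Big)^{1/2}\in(1,2).
\]
Set $p_k=h\Gamma^{k-1}$. Call $(h,k)$ \emph{admissible} if $h\ge e^{-2\ell}$ is an integer power of $2$, $1\le k\le n$, and $p_k\le M^{-1/3}$.

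\begin{lemma}\label{L:flips}
With probability at least $1-e^{-2\ell}$ over the filters, the following holds. For all admissible $(h,k)$, all $\theta\in[\ell^3,2\ell^4]$, and all sets $Q$ of neurons in layer $k$ with $|Q|p_k\le\theta$,
\[
\PP_{x,v}(X_Q>\theta)\le e^{-19\ell}.
\]
If moreover $|Q|p_k>\theta/2$, then $\PP_{x,v}(X_Q=0)\le e^{-19\ell}$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:flips}.\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
Fix filters for which both lemmata hold, and let $(a_q)\ne0$. If only $a_\emptyset$ is nonzero, then $\{G=0\}$ is a hyperplane. Otherwise, let $\cT$ be the set of nonempty prefixes of paths $q$ with $a_q\ne0$. Call the maximal elements of $\cT$ \emph{leaves}, and let $n_*$ be the largest length of a leaf. For $k\le n_*$, define
\begin{align*}
P_k&=\{(q,t):q\in\cT,\ |q|=k\},\\
Q_k&=\{(q,t)\in P_k:q\text{ is a leaf},\ (a_q)_t\ne0\}.
\end{align*}
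For a leaf $q$, the vector $a_q$ is a nonzero trigonometric polynomial with $R$ consecutive frequencies. It has at most $R-1$ zeros, so $q$ contributes at least $M/2$ neurons to $Q_{|q|}$. Every path in $\cT$ is a prefix of a leaf. Hence
\begin{equation}\label{eq:leaves}
|Q_{n_*}|\ge M/2,\qquad |P_k|\le2\sum_{k'\ge k}|Q_{k'}| .
\end{equation}

\emph{Choice of the distance.} Choose an integer power $h$ of $2$ with
\[
\ell^3/2<\max_k|Q_k|p_k\le\ell^3 .
\]
Then $h\ge e^{-\ell}2^{-n}\ge e^{-2\ell}$, and $p_k\le p_{n_*}\le2\ell^3/M$ for $k\le n_*$. All these pairs $(h,k)$ are thus admissible. Since $p_k$ increases with $k$, \eqref{eq:leaves} gives $|P_k|p_k\le2n\ell^3\le2\ell^4$. Apply Lemma~\ref{L:flips} to each $P_k$ with $\theta=2\ell^4$, and to a maximizing $Q_k$ with $\theta=\ell^3$. Except with probability $(n+1)e^{-19\ell}\le e^{-18\ell}$,
\begin{equation}\label{eq:few}
\text{at most $s$ neurons of $\textstyle\bigcup_kP_k$ flip, and at least one neuron of $\textstyle\bigcup_kQ_k$ flips.}
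\end{equation}

\emph{Comparison of gradients.} Collect the pre-activations of $\bigcup_kP_k$ in a vector $z$, and their readout coefficients in a vector $a$. Then
\[
z=W_0f+W\rho(z),\qquad G(f)=\langle a_\emptyset,f\rangle+a^\T\rho(z),
\]
where $W$ connects each layer to the next. Suppose that $x$ and $y$ are regular. Let $S_x=\operatorname{diag}\rho'(z(x))$, let $J_x$ be the Jacobian of $z$ at $x$, and define $S_y,J_y$ likewise. The matrix $H=S_yJ_y-S_xJ_x$ satisfies $J_y-J_x=WH$. Therefore
\[
H=S_yWH+(S_y-S_x)J_x .
\]
As $S_yW$ is nilpotent, we may put $\beta^\T=a^\T(I-S_yW)^{-1}$. We obtain
\[
\nabla G(y)-\nabla G(x)=H^\T a=\sum_{j\text{ flips}}\pm2\beta_j\nabla z_j(x).
\]
If $j$ belongs to a leaf, the $j$th column of $W$ vanishes. The identity $\beta^\T=a^\T+\beta^\T S_yW$ then gives $\beta_j=a_j$. Under \eqref{eq:few}, the sum is consequently a nontrivial combination of at most $s$ gradients. Since $x$ is regular, $\nabla G(y)\ne\nabla G(x)$.

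\emph{Conclusion.} Let $Z$ be the set of regular points at which $\nabla G=0$. We have shown that $\PP(x\in Z,\ y\in Z)\le e^{-18\ell}$. With $c=(1+h^2)^{-1/2}$ and independent $w,w_1,w_2\sim\gamma$, the pair $(x,y)$ has the law of
\[
\big(\sqrt c\,w+\sqrt{1-c}\,w_1,\ \sqrt c\,w+\sqrt{1-c}\,w_2\big).
\]
Conditioning on $w$ and applying Jensen's inequality gives $\PP(x\in Z,\ y\in Z)\ge\gamma(Z)^2$. Hence $\gamma(Z)\le e^{-9\ell}$.

At regular points, $G(f)=\langle\nabla G(f),f\rangle$, and $\nabla G$ takes finitely many values. The regular zeros of $G$ outside $Z$ thus lie in finitely many hyperplanes. Together with Lemma~\ref{L:regular}, this proves (i). It follows that $\Delta\le D^2e^{-8\ell}\le e^{-6\ell}$, and Theorem~\ref{thm:count} gives (ii) and (iii).
\end{proof}

\section{Consequences for Network Design}\label{sec:design}
For the networks of Proposition~\ref{prop:dim} and Theorem~\ref{thm:deep}, the roles of the building blocks can be read off from $2R|\cP|$.
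\begin{enumerate}[label=(\alph*)]
\item Every path contributes $2R$, regardless of its depth. With $L\ge2$ filters per layer, the capacity of the full tree grows like $L^n$.
\item Filtering and subsampling the outputs affect the leading term only through the rank $R$. In Theorem~\ref{thm:deep}, even full translation invariance, which corresponds to $R=1$, leaves the exponential growth intact.
\item Real filters and piecewise linear nonlinearities cost at most an additive constant. No feature map of the same dimension has capacity above $2R|\cP|$.
\end{enumerate}
These results concern exact separability and give no bound on the margin. The constants in Theorem~\ref{thm:local} depend on the network and can be large. Theorem~\ref{thm:deep} uses independent filters in different layers. We do not know whether it extends to filters shared between layers, or to ReLU networks of depth $M^c$.

\appendix
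\section{Notation}
The letters $c$ and $C$ denote positive absolute constants unless defined otherwise. For a signal $u$, we write $u^\circ$ for $u$ minus the average of its entries. The correlation of two signals is
\[
r_{u,u'}(\tau)=\frac1M\sum_tu_tu'_{t+\tau}.
\]
Below, norms, angles, and Gram matrices of signals refer to the inner product $r_{u,u'}(0)$. A family of jointly Gaussian vectors is \emph{$\omega$-correlated} if each member is standard Gaussian and the cross-covariance matrix of any two members has operator norm at most $\omega$.

We put $m=\ell^6$. By \eqref{eq:range}, $m\le M^{1/100}$, and $m^n\le M^{1/100}$ if $\kappa>0$. Since $\ell\ge\log M$, we may assume that $\ell$ is large.

\section{Two Gaussian Estimates}
The first estimate is a variant of the moment inequalities of Taqqu \cite{taqqu}. We need it with $L^1$ norms, because we apply it to very rare events.

\begin{lemma}\label{L:gauss}
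Let $\zeta^1,\dots,\zeta^b$ be $\omega$-correlated vectors of dimension at most $3$, with $0<4b\omega\le1$. Let $\psi_1,\dots,\psi_b$ be measurable and of polynomial growth. Set $\nu_i=2$ if $\psi_i$ is even and $\E\psi_i(\zeta^i)=0$, set $\nu_i=1$ if only the latter holds, and set $\nu_i=0$ otherwise. Then
\[
\Big|\E\prod_i\psi_i(\zeta^i)\Big|\le5^b(4b\omega)^{\frac12\sum_i\nu_i}\prod_i\E|\psi_i(\sqrt2\,\zeta^i)| .
\]
\end{lemma}
\begin{proof}
For $t\in\mathbb C^b$, let $\Sigma(t)$ be the joint covariance matrix with its $(i,j)$ block multiplied by $t_it_j$ whenever $i\ne j$. On the polydisc $|t_i|\le(4b\omega)^{-1/2}$, we have $\|\Sigma(t)-I\|\le1/4$ and $\|\Sigma(t)^{-1}-I\|\le1/3$. The Gaussian density with covariance $\Sigma(t)$ thus continues holomorphically to the polydisc. Its modulus is at most $(8/3)^{3b/2}\le5^b$ times the density of $\mathcal N(0,2I)$.

Let $\Psi(t)$ be the integral of $\prod_i\psi_i$ against this density. It is holomorphic and bounded by $5^b\prod_i\E|\psi_i(\sqrt2\zeta^i)|$. At $t_i=0$, the $i$th block factors out, so $\Psi$ vanishes there if $\nu_i\ge1$. If $\psi_i$ is even, changing the sign of the $i$th block shows that $\Psi$ is even in $t_i$. Hence $\Psi(t)/\prod_it_i^{\nu_i}$ is holomorphic. The maximum principle bounds its value at $(1,\dots,1)$ as claimed.
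\end{proof}

\begin{lemma}\label{L:average}
Let $\zeta^{\alpha,t}$, with $t\in\Z/M\Z$, be $\omega$-correlated vectors of dimension at most $3$, where $0<8m\omega\le1$. Let $d\in\{1,2\}$, and let the pairs $(\alpha_i,\tau_i)$, $i\le d$, be distinct. Let the $\psi_i$ have Gaussian mean zero and satisfy $|\psi_i(y)|\le C(1+|y|^2)$. Take $\nu=1$, or $\nu=2$ if all $\psi_i$ are even. Then
\[
A=\frac1M\sum_t\prod_{i=1}^d\psi_i(\zeta^{\alpha_i,t+\tau_i})
\]
satisfies $|A|\le m^6(\omega^{d\nu/2}+M^{-1/2})$ with probability at least $1-e^{-m}$.
\end{lemma}
\begin{proof}
Write $A^m$ as an average over independent uniform $t_1,\dots,t_m$. Join two indices if their terms involve a common Gaussian vector. This leaves at most three values for the difference of the corresponding positions. If exactly $j$ indices are not isolated, a spanning forest has at least $j/2$ edges. There are at most $(3m+1)^m$ rooted forests labeled with such differences. This case therefore has probability at most $(3m+1)^mM^{-j/2}$.

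For fixed positions, group the factors by Gaussian vector and apply Lemma~\ref{L:gauss} with $b\le2m$. The product of the $L^1$ norms is at most $(Cm)^{2m}$. The isolated indices provide $d(m-j)$ vectors that carry a single centered factor. Consequently,
\[
\E A^m\le(Cm^3)^m\sum_{j=0}^mM^{-j/2}(8m\omega)^{d\nu(m-j)/2}\le\big(Cm^5(\omega^{d\nu/2}+M^{-1/2})\big)^m .
\]
Since $m$ is even and large, Markov's inequality finishes the proof.
\end{proof}

\section{Proofs for Subsection~\ref{subsec:deep}}
\subsection{Propagation through the layers}
We show that feature maps at different nodes, and their translates, remain nearly orthogonal. Conditioning layer by layer and tracking angles is the method of mean-field signal propagation \cite{poole}; the expansion caused by centering appears in \cite{yang}. Here the estimates must hold at all nodes simultaneously.

We consider two experiments, with all Gaussian inputs independent of one another and of the filters.
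\begin{enumerate}
\item[(P)] Fix an admissible $(h,k)$, and draw $\ell$ copies $(x^i,y^i)$ of $(x,y)$. A \emph{channel} is a pair $\alpha=(i,q)$, with base point $x^i$. Let $E_\alpha$ be the span of $(U[q]x^i)^\circ$ and $(U[q]y^i)^\circ$. Put $s'=1$.
\item[(T)] Draw $x,v^1,\dots,v^s\sim\gamma$. A channel is a path $\alpha=q$, with base point $x$. Let $E_\alpha$ be the span of $(U[q]x)^\circ$ and its derivatives in the directions $v^1,\dots,v^s$. Put $s'=s$ and $k=n$.
\end{enumerate}
The \emph{level} of a channel is $|q|$. For $0\le l<n$, define
\[
\omega_l=m^{15}M^{-1/2}\quad\text{if }\kappa=0,\qquad \omega_l=m^{15(l+1)}M^{-1/2}\quad\text{if }\kappa>0 .
\]
In both cases $\omega_l\le M^{-1/3}$. Call level $l$ \emph{good} if all earlier levels are good and its channels satisfy the following.
\begin{enumerate}[label=(\alph*)]
\item We have $\dim E_\alpha=s'+1$. Unit vectors $u\in E_\alpha$ and $u'\in E_{\alpha'}$ satisfy $|r_{u,u'}(\tau)|\le\omega_l$, unless $\alpha=\alpha'$ and $\tau=0$.
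\item In (P), the two generators of $E_\alpha$ form an acute angle whose tangent $h_\alpha$ satisfies $|\log(h_\alpha/(h\Gamma^l))|\le(l+1)M^{-1/30}$. In (T), no pre-activation in the first $l$ layers vanishes at $x$, so that the derivatives exist.
\end{enumerate}
Whether level $l$ is good is determined by the inputs and the filters of the first $l$ layers.

Condition on these, and suppose that level $l$ is good. Choose an orthonormal basis $e_0,\dots,e_{s'}$ of each $E_\alpha$, with $e_0$ a positive multiple of the centered feature map at the base point. In (P), choose it so that the second generator is a positive multiple of $e_0+h_\alpha e_1$. For each child $\alpha\lambda$ of $\alpha$, put
\begin{equation}\label{eq:field}
\zeta^{\alpha\lambda,t}=\big((e_i*g_\lambda)_t\big)_{i=0}^{s'} .
\end{equation}
For signals $u,u'$ of mean zero, $\E[(u*g_\lambda)_t(u'*g_\lambda)_{t'}]=r_{u,u'}(t'-t)$. Different filters are independent. The vectors \eqref{eq:field} are therefore $\omega_l$-correlated.

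\begin{lemma}\label{L:prop}
In either experiment, level $k-1$ is good with probability at least $1-e^{-m/2}$.
\end{lemma}
\begin{proof}
Suppose that level $l<k-1$ is good, and condition as above. The pre-activations of layer $l+1$ at the base points are almost surely nonzero. Define $\varphi_0(\zeta)=\rho(\zeta_0)$ and, for $1\le i\le s'$,
\[
\varphi_i(\zeta)=\frac{\rho(\zeta_0+h_\alpha\zeta_i)-\rho(\zeta_0)}{h_\alpha}\ \text{ in (P)},\qquad \varphi_i(\zeta)=\rho'(\zeta_0)\zeta_i\ \text{ in (T)}.
\]
By positive homogeneity of $\rho$, the space $E_{\alpha\lambda}$ is spanned by the signals
\[
u_i=\big(\varphi_i(\zeta^{\alpha\lambda,t})\big)_t^\circ,\qquad 0\le i\le s'.
\]
We have $|\varphi_i(\zeta)|\le2|\zeta_i|$. If $\kappa=0$, all $\varphi_i$ are even, and we put $\nu=2$. Otherwise we put $\nu=1$. In (T), the covariance matrix of $(\varphi_i)$ is
\[
V=\operatorname{diag}\big(1+\kappa^2-2/\pi,\ 1+\kappa^2,\dots,1+\kappa^2\big).
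\]
The two versions of $\varphi_1$ differ only where $|\zeta_0|\le h_\alpha|\zeta_1|$. So in (P) the covariance matrix is $V+O(\sqrt{h_\alpha})=V+O(M^{-1/6})$.

Let $\bar\varphi_i=\varphi_i-\E\varphi_i$. We apply Lemma~\ref{L:average} to three kinds of spatial averages:
\begin{itemize}
\item those of $\bar\varphi_i$;
\item those of $\bar\varphi_i\bar\varphi_{i'}-\E\bar\varphi_i\bar\varphi_{i'}$, evaluated at one Gaussian vector;
\item those of products of $\bar\varphi_i$ and $\bar\varphi_{i'}$ evaluated in different channels or at a nonzero shift.
\end{itemize}
Each involves only the coordinates $0,i,i'$ of the Gaussian vectors. As $s'+1\le m$, there are at most $3(\ell|\cP|)^2Mm^2\le e^{3\ell}$ such averages. Except with probability $e^{3\ell-m}$, all of them obey the bound of Lemma~\ref{L:average}.

On this event, the Gram matrix $\Sigma$ of the $u_i$ in each channel satisfies
\[
\|\Sigma-V\|\le Cm^7M^{-1/6}\le M^{-1/20}.
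\]
In particular, $\Sigma\succeq I/3$. In different channels or at a nonzero shift, the correlation of two of these signals is an average of the third kind minus a product of two averages of the first kind. Its modulus is at most $3m^{12}(\omega_l^\nu+M^{-1/2})$. For unit vectors in their spans, the correlation is hence at most
\[
9m^{13}(\omega_l^\nu+M^{-1/2})\le\omega_{l+1}.
\]
For $\kappa=0$, we used here that $\omega_l^2\le M^{-1/2}$. This is why errors do not accumulate for the modulus. Thus (a) holds at level $l+1$.

In (P), the new generators are positive multiples of $u_0$ and $u_0+h_\alpha u_1$. Therefore
\[
h_{\alpha\lambda}=\frac{h_\alpha\sqrt{\det\Sigma}}{\Sigma_{00}+h_\alpha\Sigma_{01}}=h_\alpha\Gamma\big(1+O(M^{-1/20})\big),
\]
which gives (b).

Level $0$ is treated by the same calculation. Take as Gaussian vectors the entries $(x^i_t,v^i_t)$ in (P) and $(x_t,v^1_t,\dots,v^s_t)$ in (T). These are independent, so we may use $\omega=M^{-1/2}$, with $\varphi_i(\zeta)=\zeta_i$, $V=I$, and $\nu=1$. The total failure probability is at most $ne^{3\ell-m}\le e^{-m/2}$.
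\end{proof}

\subsection{Proof of Lemma~\ref{L:regular}}\label{app:regular}
Use experiment (T), and associate with neuron $j$ the row
\[
\big(\langle\nabla z_j(x),v^i\rangle\big)_{i=1}^s\in\R^s .
\]
Fix a set of at most $s$ neurons. Condition on the inputs and the first $l$ layers, and suppose that level $l$ is good. The rows in these layers are then fixed. The row of a neuron in layer $l+1$ is the image of its vector \eqref{eq:field} under a surjective linear map, because the generators of $E_\alpha$ are independent. Since $s\omega_l<1$, the chosen rows in layer $l+1$ have a joint density. Almost surely, they are linearly independent modulo the span of the chosen earlier rows.

Induction on $l$ and a finite union bound show that $x$ is almost surely regular on the event that level $n-1$ is good. By Lemma~\ref{L:prop}, the expected measure of the nonregular set is at most $e^{-m/2}$. Markov's inequality gives the claim.\qed

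\subsection{Proof of Lemma~\ref{L:flips}}\label{app:flips}
There are too many sets $Q$ for a union bound. Instead, we bound the mixed moments of every $\ell$-tuple of neurons, which controls all $Q$ at once.

Fix one of the at most $3\ell^2$ admissible pairs $(h,k)$, and write $p=p_k$. For a neuron $j$ in layer $k$, let $\xi_j$ be the indicator that $j$ flips. Let $\bar\xi_j$ be its expectation over the filters of layer $k$ alone. If level $k-1$ is good, then in terms of \eqref{eq:field},
\begin{equation}\label{eq:flipprob}
\xi_j=\mathbf 1\{\zeta_0(\zeta_0+h_\alpha\zeta_1)<0\},\qquad \bar\xi_j=\frac{\arctan h_\alpha}{\pi}\in[p/4,\,p/2].
\end{equation}
By Lemma~\ref{L:prop} and Markov's inequality, all filters outside a set of probability $e^{-m/4}$ satisfy
\begin{equation}\label{eq:means}
\PP_{x,v}\big(\bar\xi_j\notin[p/4,p/2]\text{ for some $j$ in layer $k$}\big)\le e^{-m/4}.
\end{equation}

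Let $\mathbf j=(j_1,\dots,j_\ell)$ be a tuple of neurons in layer $k$. Suppose that it has $b$ distinct entries, of which $b_1$ occur exactly once. Define the following function of the filters:
\[
c_{\mathbf j}=\E_{x,v}\prod_{i=1}^\ell(\xi_{j_i}-\bar\xi_{j_i}).
\]
Its $\ell$th power is an expectation over $\ell$ independent copies of $(x,v)$, which is experiment (P). Condition on these copies and on the first $k-1$ layers.

If level $k-1$ is good, we apply Lemma~\ref{L:gauss} to $b\ell$ of the vectors \eqref{eq:field}. Each carries a positive power of $\xi_j-\bar\xi_j$. By \eqref{eq:flipprob}, this function is invariant under dilation and has $L^1$ norm at most $2\bar\xi_j\le p$. At least $b_1\ell$ of the functions are centered, and $4\ell^2\omega_{k-1}\le M^{-1/4}$. If level $k-1$ is not good, we bound the product by $1$. Thus
\[
\E\,c_{\mathbf j}^\ell\le\big((5p)^bM^{-b_1/8}\big)^\ell+e^{-m/2}\le\big(6^\ell p^bM^{-b_1/8}\big)^\ell .
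\]
The last step uses $p^bM^{-b_1/8}\ge e^{-3\ell^2}$ and $m=\ell^6$. There are at most $e^{\ell^2}$ tuples, and $6e^2<45$. By Markov's inequality, all filters outside a set of probability $e^{-\ell^2}$ satisfy
\begin{equation}\label{eq:mixed}
|c_{\mathbf j}|\le45^\ell p^bM^{-b_1/8}\qquad\text{for all }\mathbf j .
\end{equation}
With probability at least $1-e^{-2\ell}$, both \eqref{eq:means} and \eqref{eq:mixed} hold for all admissible pairs. Fix such filters.

Let $|Q|p\le\theta$, and put $Y_Q=\sum_{j\in Q}\bar\xi_j$. Expand $(X_Q-Y_Q)^\ell$ and sort the tuples by their pattern of coincidences. There are at most $\ell^\ell$ patterns. Each accounts for at most $|Q|^b$ tuples and has $b\le(\ell+b_1)/2$. Since $1\le\theta\le M^{1/4}$, \eqref{eq:mixed} gives
\[
\E_{x,v}(X_Q-Y_Q)^\ell\le(45\ell)^\ell\max_{b_1\ge0}\theta^{(\ell+b_1)/2}M^{-b_1/8}\le(45\ell\sqrt\theta)^\ell .
\]
Using $\theta\ge\ell^3$, we obtain
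\[
\PP_{x,v}\big(|X_Q-Y_Q|\ge\theta/8\big)\le(360/\sqrt\ell)^\ell\le e^{-20\ell}.
\]
Outside the event in \eqref{eq:means}, we have $Y_Q\le\theta/2$, and also $Y_Q>\theta/8$ if $|Q|p>\theta/2$. Both assertions follow.\qed

\end{document}
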